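\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathsf{E}_\rho}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ft}{\hat{f}_t}
\newcommand{\fu}{\hat{f}_u}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title{The optimal price of aggregating affine estimators\\ under dependent sub-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the noise is only known to be a sub-Gaussian vector with parameter $\sigma^2$, the available oracle inequalities for aggregating affine estimators $A_tY+b_t$ contain an additive price $2\sigma^2\tr(A_t)$. We show that the smallest possible price is $\sigma^2\tr(2A_t-A_t^2)$. Weights solving a convex program reach it, in probability and with leading constant one, whereas exponential weights with a deterministic penalty cannot go below $2\sigma^2\tr(A_t)$. A second aggregate adds the optimal price to the squared bias alone. For projections, it recovers the white noise oracle, squared bias plus $\sigma^2$ times the dimension, under arbitrary dependence and with a remainder of optimal order.
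\end{abstract}

\tableofcontents

\section{Introduction}

Let $Y=f_0+W$ be the observation in a fixed design regression, where $f_0\in\R^n$ is unknown and $W$ is a sub-Gaussian vector with parameter $\sigma^2$. The coordinates of $W$ may be dependent, and their covariance is unknown. We are given affine estimators $\ft=A_tY+b_t$, $t\in\T$, and prior weights $\pi_t$. From the same data, we want to build an estimator $\tilde f$ such that
\begin{equation}\label{eq:goal}
\E\|\tilde f-f_0\|^2\le\min_{t\in\T}\Big\{\E\|\ft-f_0\|^2+\price(t)+2\beta\ln\frac1{\pi_t}\Big\},
\end{equation}
together with the analogous bound in probability. The parameter $\beta$ is called the temperature. This article asks how small the price can be.

For Gaussian white noise of known variance, the price is zero. Leung and Barron~\cite{LB} proved this for projections, using exponential weights. Dalalyan and Salmon~\cite{DS} extended their result to affine estimators under structural conditions, and to correlated Gaussian noise whose covariance can be estimated without bias. Exponential weights are not optimal in deviation~\cite{DRZ}, and sharp inequalities in probability rely on $Q$-aggregation. Dai, Rigollet, Xia and Zhang~\cite{DRXZ} obtained one with price $4\sigma^2\tr(A_t)$, and Bellec~\cite{Bellec} removed this term for i.i.d.\ noise. Peng~\cite{Peng} recently found the rates of convex and linear aggregation, again for i.i.d.\ noise. The results without a price all rest on an unbiased, or nearly unbiased, estimate of the risk.

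No such estimate exists when $\sigma^2$ is merely an upper bound. Model selection remains possible under dependence, but with a leading constant larger than one; see Baraud, Comte and Viennet~\cite{BCV} and Caron, Dedecker and Michel~\cite{CDM}. The closest work is that of Montuelle and Le Pennec~\cite{MLP}, from which we take the setting and the notion of price. They analyze overpenalized exponential weights and obtain the price $2\sigma^2\tr(A_t)$, up to terms vanishing at high temperature. Their leading constant exceeds one unless the penalty involves the size of $f_0$. To our knowledge, whether this price is needed has not been studied.

We prove that the optimal price is
\[
\sigma^2\tr(2A_t-A_t^2).
\]
This trace is one of the three classical notions of degrees of freedom of a linear smoother~\cite{BHT}, the one attached to the residuals. The price of~\cite{MLP} turns out to be optimal for exponential weights, so the improvement requires another procedure.

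We also prove that, at the same price, the risk of $\ft$ in~\eqref{eq:goal} can be replaced by its squared bias. For projections, this shows that the oracle of Leung and Barron can be matched under every sub-Gaussian noise, with constant one on the bias and constant arbitrarily close to one on the dimension. We make no assumption on $f_0$ or on the $b_t$, and the $A_t$ need not commute.

\section{Framework and estimates}\label{sec:framework}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the order of symmetric matrices. The only assumption on the noise is that, for a known $\sigma^2>0$,
\begin{equation}\label{eq:subg}
\E\exp\langle\alpha,W\rangle\le\exp\big(\sigma^2\|\alpha\|^2/2\big)\qquad\text{for all }\alpha\in\R^n.
\end{equation}
This implies $\E W=0$. As in~\cite{MLP}, the $A_t$ are symmetric with $0\preceq A_t\preceq I$. We take $\T$ finite and $\pi_t>0$; the cardinality of $\T$ does not enter the bounds. Set
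\[
e_t=Y-\ft,\qquad P_t=2A_t-A_t^2=I-(I-A_t)^2,\qquad d_t=\tr(P_t).
\]
Then $A_t\preceq P_t\preceq I$. For a projection, $P_t=A_t$ and $d_t$ is the rank. For a probability $\rho$ on $\T$, we denote by $f_\rho$, $A_\rho$, $P_\rho$, $d_\rho$ the $\rho$-averages of $\ft$, $A_t$, $P_t$, $d_t$.

Since risks cannot be estimated, we use one-sided comparisons. A \emph{score} $U(\rho,t)$ is a continuous function of $(Y,\rho)$, meant to bound the excess loss of the aggregate with weights $\rho$ over the competitor $t$. We call it \emph{balanced} if
\[
\int U(\rho,t)\,d\rho(t)\le0\qquad\text{for all $\rho$ and all $Y$.}
\]
Given a score, the weights $\hat\rho$ are a measurable minimizer of
\begin{equation}\label{eq:crit}
\mathcal C(\rho)=\beta\ln\int\exp\Big(\frac{U(\rho,t)}\beta\Big)d\pi(t)+\beta\KL(\rho,\pi).
\end{equation}
Estimation through pairwise comparisons is an old idea, found for instance in Birg\'e's tests~\cite{Birge} and in Catoni's relative bounds~\cite{Catoni}. The work here lies in finding the scores.

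\paragraph{A convex aggregate.} For $\beta\ge4\sigma^2$, let
\[
M_{u,t}=\frac12I+\Big(\frac12-\frac{2\sigma^2}\beta\Big)\sgn(A_u-A_t),\qquad
\price(t)=\sigma^2d_t+\frac{12\sigma^4}\beta\tr(A_t^2),
\]
where $\sgn$ acts on eigenvalues and $\sgn(0)=0$. We define $f_{\mathrm C}=f_{\hat\rho}$ with the score
\begin{equation}\label{eq:score1}
U(\rho,t)=\|Y-f_\rho\|^2-\|e_t\|^2-\price(t)
+\int\Big[(\fu-\ft)^\top M_{u,t}(\fu-\ft)+\price(u)\Big]d\rho(u).
\end{equation}
This score is convex in $\rho$, so minimizing~\eqref{eq:crit} is a convex program. With $M_{u,t}=I/2$, the quadratic term is the one that arises in $Q$-aggregation~\cite{DRZ,Bellec}. The matrix sign moves this term to the directions in which $\fu$ fits the data more than $\ft$ does.

\paragraph{A residual aggregate.} Let $L(z)=1+z/2+z^2/3+z^3/3$ and, for $\epsilon\in(0,1/2]$,
\begin{equation}\label{eq:g}
y_\rho=\int(I-A_u)e_u\,d\rho(u),\qquad
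g_\rho=(1-\epsilon)\big(Y-L(P_\rho)y_\rho\big)+\epsilon f_\rho.
\end{equation}
We define $f_{\mathrm R}=g_{\hat\rho}$, where $\epsilon$ is a numerical multiple of $\sigma^2/\beta$ and the score is given in~\eqref{eq:score2}.

The polynomial $L$ is a minorant of $(1-z)^{-1/2}$. With that function in place of $L$, and $b_t=0$, the vector subtracted from $Y$ would be $\big(\int(I-A_u)^2d\rho(u)\big)^{1/2}Y$. So the residual operators are averaged in quadratic mean, in the spirit of Cohen's symmetrization of a single linear estimator~\cite{Cohen}.

\section{Prices and preliminary results}

We start from the known bound. The exponentially weighted aggregate $f_{EWA}$ is $f_\rho$ with
$\rho_t\propto\pi_t\exp\big(-[\|e_t\|^2+2\sigma^2\tr(A_t)+\pen(t)]/\beta\big)$.

\begin{prop}[Montuelle and Le Pennec~\cite{MLP}]
Let $\beta>20\sigma^2$ and $\pen(t)=\frac{4\sigma^4}{\beta-4\sigma^2}\tr(A_t^2)$. There is an explicit $\epsilon'$, of order $\sigma^2/\beta$ for large $\beta$, such that with probability at least $1-\eta$,
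\[
\|f_{EWA}-f_0\|^2\le\min_t\Big\{(1+2\epsilon')\|\ft-f_0\|^2
+(1+\epsilon')\Big(2\sigma^2\tr(A_t)+\pen(t)+\beta\ln\frac1{\pi_t^2\eta}\Big)\Big\}.
\]
\end{prop}

The convex aggregate lowers the leading constant, the main term of the price and the minimal temperature.

\begin{prop}\label{prop:convex}
If $\beta\ge4\sigma^2$, then with probability at least $1-\eta$,
\[
\|f_{\mathrm C}-f_0\|^2\le\min_t\Big\{\|\ft-f_0\|^2+\sigma^2\tr(2A_t-A_t^2)
+\frac{12\sigma^4}\beta\tr(A_t^2)+\beta\ln\frac1{\pi_t^2\eta}\Big\}.
\]
\end{prop}

For a projection, this bound still counts the dimension twice: once in the price and once in the variance of $\ft$. The residual aggregate counts it once.

\begin{prop}\label{prop:proj}
Let $\ft$ be the orthogonal projection of $Y$ on a subspace $V_t$. There is a numerical constant $c$ such that, if $\beta\ge c\sigma^2$, then with probability at least $1-\eta$,
\[
\|f_{\mathrm R}-f_0\|^2\le\min_t\Big\{\operatorname{dist}(f_0,V_t)^2
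+\Big(1+\frac{c\sigma^2}\beta\Big)\sigma^2\dim V_t+\beta\ln\frac1{\pi_t^2\eta}\Big\}.
\]
\end{prop}

We now turn to lower bounds. For an estimator $\tilde f$ and a symmetric matrix $0\preceq A\preceq I$, let
\[
\Delta(\tilde f,A)=\sup\Big(\E\|\tilde f-f_0\|^2-\E\|AY-f_0\|^2\Big),
\]
where the supremum is over $f_0\in\R^n$ and over the centered Gaussian noises, possibly degenerate, with covariance $\preceq\sigma^2I$. They all satisfy~\eqref{eq:subg}.

\begin{prop}\label{prop:low1}
For every estimator $\tilde f$ and every such $A$,
\[
\Delta(\tilde f,A)\ge\sigma^2\tr(2A-A^2)-2\sigma\sqrt{\rank(A)\,\Delta(\tilde f,0)}.
\]
\end{prop}

Suppose that~\eqref{eq:goal} can be achieved for all families, at some fixed temperature, with a price $\sigma^2\tr\varphi(A_t)$ such that $\varphi(0)=0$. Applying Proposition~\ref{prop:low1} to the family $\{0,aY\}$ and letting $n\to\infty$ gives $\varphi(a)\ge2a-a^2$. This is the sense in which our price is optimal. The correction of order $\sigma^2/\beta$ is also necessary.

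\begin{prop}\label{prop:low2}
Let $\beta,\kappa>0$. Suppose that, for every $n$, every finite family of orthogonal projections and every prior, some estimator satisfies
\[
\Delta(\tilde f,A_t)\le\kappa\sigma^2\tr(A_t)+2\beta\ln(1/\pi_t)\qquad\text{for all }t.
\]
Then $\beta>\sigma^2$ and
$\kappa\ge-\frac\beta{\sigma^2}\ln\big(1-\frac{\sigma^2}\beta\big)\ge1+\frac{\sigma^2}{2\beta}$.
\end{prop}

Finally, no deterministic tuning of exponential weights improves on $2\sigma^2\tr(A)$.

\begin{prop}\label{prop:low3}
Fix $a\in(0,1]$. For each $n$, let $f_{EWA}$ aggregate $0$ and $aY$, with any deterministic temperature, prior and penalty, all allowed to depend on $n$. If $\Delta(f_{EWA},0)=o(n)$, then
\[
\Delta(f_{EWA},aI)\ge(2-o(1))\,\sigma^2\tr(aI).
\]
\end{prop}

\section{Two general oracle inequalities}

We now state the upper bounds in PAC-Bayesian form. The infima are over all probabilities $\mu$ on $\T$.

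\begin{thm}\label{thm:convex}
Let $\beta\ge4\sigma^2$ and $\price(t)=\sigma^2\tr(2A_t-A_t^2)+12\sigma^4\tr(A_t^2)/\beta$.
\begin{itemize}
\item For every $\eta\in(0,1]$, with probability at least $1-\eta$,
\[
\|f_{\mathrm C}-f_0\|^2\le\inf_\mu\Big\{\int\big[\|\ft-f_0\|^2+\price(t)\big]d\mu(t)+2\beta\KL(\mu,\pi)\Big\}+\beta\ln\frac1\eta.
\]
\item In expectation,
\[
\E\|f_{\mathrm C}-f_0\|^2\le\inf_\mu\Big\{\int\big[\E\|\ft-f_0\|^2+\price(t)\big]d\mu(t)+2\beta\KL(\mu,\pi)\Big\}.
\]
\end{itemize}
\end{thm}

\begin{thm}\label{thm:residual}
There is a numerical constant $c$ with the following property. Let $\beta\ge c\sigma^2$ and $\price'(t)=(1+c\sigma^2/\beta)\,\sigma^2\tr(2A_t-A_t^2)$.
\begin{itemize}
\item For every $\eta\in(0,1]$, with probability at least $1-\eta$,
\begin{multline*}
\|f_{\mathrm R}-f_0\|^2\le\inf_\mu\Big\{\int\big[\|\ft-f_0\|^2-\|A_tW\|^2+\price'(t)\big]d\mu(t)\\
+2\beta\KL(\mu,\pi)\Big\}+\beta\ln\frac1\eta.
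\end{multline*}
\item In expectation,
\[
\E\|f_{\mathrm R}-f_0\|^2\le\inf_\mu\Big\{\int\big[\|\E\ft-f_0\|^2+\price'(t)\big]d\mu(t)+2\beta\KL(\mu,\pi)\Big\}.
\]
\end{itemize}
\end{thm}

Propositions~\ref{prop:convex} and~\ref{prop:proj} follow by taking Dirac masses, since $\|\ft-f_0\|^2-\|A_tW\|^2=\operatorname{dist}(f_0,V_t)^2$ for a projection. Neither estimator depends on $\eta$. For $M\ge2$ subspaces of dimension at most $D$, the uniform prior and the best temperature give a risk that exceeds the white noise oracle risk by $O\big(\sigma^2(\sqrt{D\ln M}+\ln M)\big)$.

Under white noise, the risk of $\ft$ is its squared bias plus $\sigma^2\tr(A_t^2)$. We have $\tr(A^2)=\tr(2A-A^2)$ exactly when $A$ is a projection. Proposition~\ref{prop:proj} is thus specific to projections: by Proposition~\ref{prop:low1}, the white noise oracle is already out of reach for the family $\{0,aY\}$ with $0<a<1$.

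Two points remain open. The criterion defining $f_{\mathrm R}$ need not be convex, and we do not give an efficient algorithm for it. Also, only the order of the correction to the price is determined: for projections in~\eqref{eq:goal}, the coefficient of $\sigma^4\tr(A_t)/\beta$ lies between $1/2$ and $12$.

\appendix

\section{Proof of the oracle inequalities}

We first give the argument common to both theorems, then treat each score. By rescaling, we assume $\sigma=1$ in all proofs.

\subsection{General scheme of proof}

We use the Gibbs variational inequality $\int h\,d\mu\le\ln\int e^hd\pi+\KL(\mu,\pi)$ (see~\cite[Lemma~1.1.3]{Catoni}). The symbol $\Er$ denotes the average over indices $u,u_0,u_1,\dots$ drawn independently from $\rho$, the data being fixed.

For random functions $X,X'$ of $(\rho,t)$, write $X\le_\lambda X'$ if there is a random variable $\xi$ with $\E e^\xi\le1$ such that, simultaneously for all $\rho$ and $\mu$,
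\[
\int(X-X')(\rho,t)\,d\mu(t)\le\lambda\big(\KL(\rho,\pi)+\KL(\mu,\pi)+\xi\big).
\]
Multiplying such a relation by a positive number multiplies $\lambda$ by that number. By Jensen's and H\"older's inequalities, $\lambda$ may be increased, and two relations may be added if their values of $\lambda$ are added. Moreover,
\begin{equation}\label{eq:pac}
\E e^{\Phi(\bu,t)/\lambda}\le1\ \text{ for all }(\bu,t)\in\T^m\times\T
\quad\Longrightarrow\quad\Er\Phi(\bu,t)\le_{m\lambda}0.
\end{equation}
Indeed, apply the Gibbs inequality to $\rho^{\otimes m}\otimes\mu$ and take $\xi=\frac1m\ln\int e^{\Phi/\lambda}d\pi^{\otimes(m+1)}$.

\begin{lem}\label{lem:weights}
Let $U$ be a balanced score, $(h_\rho)$ a family of estimators and $(T_t)$ random variables such that $\|h_\rho-f_0\|^2\le_\beta T_t+U(\rho,t)$. Then, for some $\xi$ with $\E e^\xi\le1$,
\[
\|h_{\hat\rho}-f_0\|^2\le\inf_\mu\Big\{\int T_t\,d\mu(t)+2\beta\KL(\mu,\pi)\Big\}+\beta\xi.
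\]
\end{lem}

\begin{proof}
By Brouwer's theorem, some $\rho^*$ satisfies $\rho^*_t\propto\pi_te^{U(\rho^*,t)/\beta}$. For these weights, $\mathcal C(\rho^*)=\int U(\rho^*,t)\,d\rho^*(t)\le0$. Hence $\mathcal C(\hat\rho)\le0$, and the Gibbs inequality gives, for every $\mu$,
\[
\int U(\hat\rho,t)\,d\mu(t)+\beta\KL(\hat\rho,\pi)\le\beta\KL(\mu,\pi).
\]
Insert this in the assumption, taken at $\rho=\hat\rho$.
\end{proof}

Since $\mathbb P(\xi>\ln(1/\eta))\le\eta$ and $\E\xi\le0$, the lemma yields bounds both in probability and in expectation. We check its assumption through the identity
\begin{equation}\label{eq:basic}
\|h-f_0\|^2-\|\ft-f_0\|^2=\|Y-h\|^2-\|e_t\|^2+2\langle W,h-\ft\rangle
\end{equation}
and the next lemma. Its proof uses the Gaussian linearization of Hsu, Kakade and Zhang~\cite{HKZ}, as does~\cite{MLP}, but keeps the negative part of the quadratic form.

\begin{lem}\label{lem:mgf}
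Let $Q$ be symmetric, with positive and negative parts $Q_+$ and $Q_-$. Let $v\in\R^n$ and $\lambda>0$ with $2Q\prec\lambda I$. Then
\[
\lambda\ln\E\exp\frac{W^\top QW+2\langle v,W\rangle}\lambda
\le-\frac\lambda2\ln\det\Big(I-\frac{2Q_+}\lambda\Big)+2v^\top(\lambda I-2Q)^{-1}v.
\]
\end{lem}

\begin{proof}
Suppose first that $Q\succeq0$, and let $G$ be an independent standard Gaussian vector. The expectation equals $\E\exp\langle W,(2Q/\lambda)^{1/2}G+2v/\lambda\rangle$. By~\eqref{eq:subg}, it is at most $\E\exp\big(\frac12\|(2Q/\lambda)^{1/2}G+2v/\lambda\|^2\big)$. Computing this Gaussian integral gives the claim.

In general, use $-W^\top Q_-W\le-2\langle Q_-x,W\rangle+x^\top Q_-x$ with $x=2(\lambda I+2Q_-)^{-1}v$, and apply the first case to $(Q_+,v-Q_-x)$. In an eigenbasis of $Q$, a coordinate with eigenvalue $-s<0$ contributes $2(v_i-sx_i)^2/\lambda+sx_i^2=2v_i^2/(\lambda+2s)$.
\end{proof}

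In particular, $\E e^{\Phi/\lambda}\le1$ for each of
\begin{align}
\Phi&=2\langle v,W\rangle-2\|v\|^2/\lambda,\label{eq:lin}\\
\Phi&=W^\top QW-\tr Q-2\tr(Q^2)/\lambda\qquad\text{if }0\preceq4Q\preceq\lambda I.\label{eq:quad}
\end{align}
The second uses $-\ln(1-x)\le x+x^2$ on $[0,1/2]$.

\subsection{Proof of Theorem~\ref{thm:convex}}

Since $M_{u,t}+M_{t,u}=I$,
\begin{align*}
\iint(\fu-\ft)^\top M_{u,t}(\fu-\ft)\,d\rho(u)d\rho(t)
&=\frac12\iint\|\fu-\ft\|^2d\rho(u)d\rho(t)\\
&=\int\|e_t\|^2d\rho(t)-\|Y-f_\rho\|^2.
\end{align*}
So the score~\eqref{eq:score1} is balanced. Fix $u,t$ and write $D=\fu-\ft$, $M=M_{u,t}$. By~\eqref{eq:pac}, \eqref{eq:basic} and Lemma~\ref{lem:weights} with $T_t=\|\ft-f_0\|^2+\price(t)$, it suffices to prove that
\begin{equation}\label{eq:pair}
\beta\ln\E\exp\frac{2\langle W,D\rangle-D^\top MD}\beta\le\price(u).
\end{equation}

Let $\epsilon=2/\beta\le1/2$ and $B=A_u-A_t$. We have $D=BW+v$ with $v$ deterministic, and $M$ commutes with $B$. Thus
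\[
2\langle W,D\rangle-D^\top MD=W^\top QW+2\langle(I-MB)v,W\rangle-v^\top Mv,\qquad Q=2B-MB^2.
\]
Take an eigenvector of $B$ with eigenvalue $x\in[-1,1]$. Its eigenvalue for $M$ is some $m\ge\epsilon$, and its eigenvalue for $Q$ is $s=2x-mx^2$. If $x\le0$, then $s\le0$. If $x>0$, then $s=\psi(x)$, where $\psi(x)=2x-(1-\epsilon)x^2$ is increasing on $[0,1]$ and bounded by $3/2<\beta/2$. So Lemma~\ref{lem:mgf} applies with $\lambda=\beta$.

As $m\beta\ge2$, we have
\[
2(1-mx)^2=2-2ms\le m(\beta-2s).
\]
The contribution of the linear term in Lemma~\ref{lem:mgf} is therefore at most $v^\top Mv$, and only the determinant remains.

Since $B\preceq A_u$, the ordered eigenvalues of $B$ are at most those of $A_u$, denoted by $a_i$. Using $-\ln(1-x)\le x+\frac54x^2$ on $[0,3/4]$ and $\psi(a)\le2a$, we bound the left side of~\eqref{eq:pair} by
\[
-\frac1\epsilon\sum_i\ln\big(1-\epsilon\psi(a_i)\big)\le\sum_i\big(2a_i-a_i^2+6\epsilon a_i^2\big)=\price(u).
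\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:residual}}

Fix $\epsilon\in(0,1/2]$. The letter $c$ denotes numerical constants that may change from line to line, while $c_0,\dots,c_3$ are fixed numerical constants. We write $P=P_\rho$, $y=y_\rho$, $w=L(P)y$, $R_u=I-A_u$ and
\[
S=\tr\big(P^2(I-P)\big)\ge0.
\]
Note that $\Er R_u^2=I-P$. Introduce the polynomials
\begin{gather*}
F(z)=2-2(1-z)L(z)=z+\frac{z^2}3+\frac{2z^4}3,\\
p(z)=1+\frac{3z+3z^2+4z^3}{10},\qquad q(z)=\frac{1+z}2.
\end{gather*}
Expanding gives, for $z\in[0,1]$,
\begin{gather}
L^2=1+z+\tfrac{11}{12}z^2+z^3+\tfrac49z^4+\tfrac29z^5+\tfrac19z^6,\label{eq:p1}\\
zp^2-(1+zq^2)F=\tfrac1{300}z^2(1-z)(5+37z+6z^2+30z^3+2z^4)\ge0,\label{eq:p2}\\
1-p^2+2zpq-zq^2=\tfrac1{100}z(1-z)(15+26z-37z^2+16z^4)\ge\tfrac17z(1-z).\label{eq:p3}
\end{gather}
The last inequality follows from $13+13+16z^3\ge37z$, a consequence of the arithmetic-geometric mean inequality.

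\paragraph{Step 1: the residual sum of squares.} For $\bu=(u_0,\dots,u_3)$, let
\begin{align*}
w_\bu&=\Big(I+\frac12P_{u_1}+\frac13P_{u_2}P_{u_1}+\frac13P_{u_3}P_{u_2}P_{u_1}\Big)R_{u_0}e_{u_0},\\
D_{\bu,t}&=e_t-(1-\epsilon)w_\bu-\epsilon e_{u_0}.
\end{align*}
Then $\Er w_\bu=w$ and $\Er D_{\bu,t}=g_\rho-\ft$. We claim that, for some $c_1>0$,
\begin{equation}\label{eq:rss}
\|Y-g_\rho\|^2+c_1\epsilon\int\Er\|D_{\bu,t}\|^2d\rho(t)\le\int\|e_t\|^2d\rho(t).
\end{equation}

Set $\Gamma=\Er\|e_u\|^2-\|w\|^2$ and $\Lambda=\Gamma+\Er\|e_u-w\|^2$. For every $x\in\R^n$,
\[
0\le\Er\|e_u-R_ux\|^2=\Er\|e_u\|^2-2\langle x,y\rangle+x^\top(I-P)x.
\]
First take $x=s(P)y$ with $s(z)=1+z+\dots+z^6$. By~\eqref{eq:p1},
\[
2s-(1-z)s^2=(1+z^7)s\ge L^2+z^2/12,
\]
so $\Gamma\ge\|Py\|^2/12\ge0$. Next take $x=y$. Since $L^2\le1+z+3z^2$, we get
\[
\Er\|e_u-R_uy\|^2\le\Gamma+3\|Py\|^2\le37\Gamma.
\]
Also $\|w-y\|\le\frac76\|Py\|$. By the triangle inequality, the following quantities are then, in turn, at most $c\Lambda$:
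\[
\Er\|e_u-y\|^2,\qquad\Er\|A_uy\|^2,\qquad\Er\|P_uy\|^2,\qquad\Er\|R_ue_u-y\|^2.
\]
Here we used $A_uy=(y-e_u)+(e_u-R_uy)$, $P_u=(2I-A_u)A_u$ and $R_ue_u-y=R_u(e_u-y)-A_uy$. Moreover,
\[
\|w_\bu-y\|\le\tfrac{13}6\|R_{u_0}e_{u_0}-y\|+\tfrac76\|P_{u_1}y\|.
\]
Hence $\int\Er\|D_{\bu,t}\|^2d\rho(t)\le c_0\Lambda$. On the other hand, by Jensen's inequality,
\begin{align*}
\|Y-g_\rho\|^2&\le\Er\|(1-\epsilon)w+\epsilon e_u\|^2\\
&=\Er\|e_u\|^2-(1-\epsilon)\Gamma-\epsilon(1-\epsilon)\Er\|e_u-w\|^2
\le\Er\|e_u\|^2-\frac\epsilon2\Lambda.
\end{align*}
This proves~\eqref{eq:rss} with $c_1=1/(2c_0)$.

\paragraph{Step 2: reduction to a quadratic form.} The vector $D_{\bu,t}$ is affine in $Y$. So $D_{\bu,t}=BW+v$, where $B=B_{\bu,t}$ and $v=v_{\bu,t}$ are deterministic. When $B$ is expanded, the multiples of $I$ cancel. Each remaining term is a product of contractions containing $A_t$, $A_{u_0}$ or some $P_{u_i}$. Thus $B$ has operator norm at most $c$, and $\|B\|_F^2\le c(d_t+\sum_id_{u_i})$. By~\eqref{eq:pac} and~\eqref{eq:quad},
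\[
\Er\|BW\|^2\le_c c(d_\rho+d_t),\qquad W^\top A_\rho W\le_c c\,d_\rho.
\]
By~\eqref{eq:pac} and~\eqref{eq:lin} with $\lambda=4/(c_1\epsilon)$,
\[
2\langle W,\Er v\rangle\le_{c/\epsilon}\frac{c_1\epsilon}2\Er\|v\|^2
\le c_1\epsilon\Er\|D_{\bu,t}\|^2+c_1\epsilon\Er\|BW\|^2.
\]
Finally, $\Er B=R_t-(1-\epsilon)L(P)(I-P)-\epsilon(I-A_\rho)$, so that
\[
2\Er B+A_t^2=(1-\epsilon)F(P)+2\epsilon A_\rho-P_t\preceq F(P)-P_t+2\epsilon A_\rho.
\]
Together, these bounds give
\begin{multline}\label{eq:reduction}
2\langle W,g_\rho-\ft\rangle+\|A_tW\|^2\\
\le_{c/\epsilon}W^\top\big(F(P)-P_t\big)W+c_1\epsilon\Er\|D_{\bu,t}\|^2+c\epsilon(d_\rho+d_t).
\end{multline}

\paragraph{Step 3: a matrix inequality.} Assumption~\eqref{eq:subg} bounds only positive quadratic forms by their trace. We therefore need a positive majorant of $F(P)-P_t$ with small trace. Let $J=J(\rho,t)=p(P)-q(P)P_t$. We claim that
\begin{equation}\label{eq:matrix}
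F(P)-P_t\preceq J^\top PJ,\qquad\int\tr(J^\top PJ)\,d\rho(t)\le d_\rho-\frac S7.
\end{equation}

Let $x\in\R^n$ and $x'=P_tx$, so that $x^\top P_tx\ge\|x'\|^2$. In an eigenbasis of $P$, with eigenvalues $z_i$,
\[
x^\top(J^\top PJ+P_t)x\ge\sum_i\Big[z_i\big(p(z_i)x_i-q(z_i)x_i'\big)^2+x_i'^2\Big]
\ge\sum_i\frac{z_ip(z_i)^2}{1+z_iq(z_i)^2}x_i^2,
\]
by minimizing over $x_i'$. The first claim follows from~\eqref{eq:p2}. Since $P_t^2\preceq P_t$, the integral in~\eqref{eq:matrix} is at most the sum of $z(p^2-2zpq+zq^2)$ over the eigenvalues $z$ of $P$. The second claim follows from~\eqref{eq:p3}.

\paragraph{Step 4: deviations of the majorant.} We show that
\begin{equation}\label{eq:dev}
W^\top J^\top PJW\le_{c/\epsilon}\tr(J^\top PJ)+\frac S7+c\epsilon d_\rho.
\end{equation}
The matrix is not linear in $\rho$, and we approximate it by Maurey's sampling method~\cite{Pisier}. A direct application would use about $1/\epsilon$ indices with $\lambda\approx1/\epsilon$, and so give the temperature $1/\epsilon^2$. To avoid this loss, we split the matrix into pieces for which either the number of indices or $\lambda$ can stay bounded, at a cost covered by the margin $S/7$.

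Write $J^\top PJ=\sum_{k=0}^2J_k^\top C_kJ_k$, with
\[
J_k=P^kJ,\qquad C_0=P-P^2,\qquad C_1=I-P^2,\qquad C_2=I.
\]
In $J_k=P^kp(P)-P^kq(P)P_t$, replace each power $P^j$, $1\le j\le5$, by $P_{u_1}\cdots P_{u_j}$, and call the result $\hat J_k$. With $H=\frac12(P_{u_6}P_{u_7}+P_{u_7}P_{u_6})$, let
\[
\hat C_0=\tfrac12(P_{u_6}+P_{u_7})-H,\qquad\hat C_1=I-H,\qquad\hat C_2=I.
\]
These three matrices are positive semi-definite, because $H\preceq\frac12(P_{u_6}^2+P_{u_7}^2)$. Under $\Er$, the matrices $\hat J_k$ and $\hat C_k$ are independent, with means $J_k$ and $C_k$, and their operator norms are at most $c$.

Every nonempty product of the $P_{u_i}$ has mean squared Frobenius norm at most $d_\rho$. For $j\ge2$, we also have
\[
\Er\|P_{u_1}\cdots P_{u_j}-P^j\|_F^2\le\Er\|P_{u_1}P_{u_2}\|_F^2-\tr P^{2j}\le\tr(P^2-P^{2j})\le(2j-2)S.
\]
Only powers $j\ge2$ occur in $J_2$. So $\nu_k=\Er\|\hat J_k-J_k\|_F^2+\Er\|\hat C_k-C_k\|_F^2$ satisfies
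\[
\nu_0,\nu_1\le c\,d_\rho,\qquad\nu_2\le cS.
\]
Next, $\tau_k=\|J_k^\top C_kJ_k\|_F^2$ is at most $c\|P^{2k}C_k\|_F^2$, so
\[
\tau_0,\tau_1\le cS,\qquad\tau_2\le c\,d_\rho.
\]

Fix $k$. Let $(\bar J,\bar C)$ be the average of $N$ independent copies of $(\hat J_k,\hat C_k)$, and let $Z=\bar J^\top\bar C\bar J$. This matrix is a function of $t$ and of $7N$ indices, and $0\preceq Z\preceq cI$. By independence,
\[
\Er Z=J_k^\top C_kJ_k+\Er\big[(\bar J-J_k)^\top C_k(\bar J-J_k)\big].
\]
The last term is positive semi-definite, with trace at most $\nu_k/N$. Furthermore,
\[
\|Z-J_k^\top C_kJ_k\|_F\le c\big(\|\bar J-J_k\|_F+\|\bar C-C_k\|_F\big),
\]
so $\Er\tr(Z^2)\le2\tau_k+c\nu_k/N$. For $\lambda$ larger than a numerical constant, \eqref{eq:pac} and~\eqref{eq:quad} now give
\[
W^\top J_k^\top C_kJ_kW\le\Er W^\top ZW\le_{7N\lambda}\tr(J_k^\top C_kJ_k)+c\Big(\frac{\nu_k}N+\frac{\tau_k}\lambda\Big).
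\]
For $k=0,1$, take $N=\lceil1/\epsilon\rceil$ and $\lambda$ a large numerical constant. For $k=2$, take $N$ a large numerical constant and $\lambda=c/\epsilon$. In each case $7N\lambda\le c/\epsilon$, and the error term is at most $S/21+c\epsilon d_\rho$. Summing over $k$ proves~\eqref{eq:dev}.

\paragraph{Step 5: conclusion.} By \eqref{eq:basic}, \eqref{eq:reduction}, \eqref{eq:matrix} and~\eqref{eq:dev}, there are $c_2,c_3$ such that
\[
\|g_\rho-f_0\|^2\le_{c_3/\epsilon}\|\ft-f_0\|^2-\|A_tW\|^2+(1+2c_2\epsilon)d_t+U(\rho,t),
\]
where
\begin{multline}\label{eq:score2}
U(\rho,t)=\|Y-g_\rho\|^2-\|e_t\|^2+c_1\epsilon\Er\|D_{\bu,t}\|^2\\
+\sigma^2\Big[\tr(J^\top PJ)+\frac S7-d_t+c_2\epsilon(d_\rho-d_t)\Big].
\end{multline}
The factor $\sigma^2$, equal to one here, shows the scaling. This score does not involve $f_0$ or the law of $W$. It is balanced by~\eqref{eq:rss} and~\eqref{eq:matrix}. For $\beta\ge2c_3$, choose $\epsilon=c_3/\beta$ and apply Lemma~\ref{lem:weights}. The theorem follows with $c=2c_3\max(1,c_2)$.\qed

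\section{Proof of the lower bounds}

\subsection{Proof of Proposition~\ref{prop:low1}}

Let $k=\rank(A)$ and let $G$ be a standard Gaussian vector in the range of $A$. Taking $f_0=0$ and $W=G$ gives $\E\|\tilde f(G)\|^2\le\Delta(\tilde f,0)$. Now take $W=0$ and integrate $f_0$ against the law of $G$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Delta(\tilde f,A)&\ge\E\|\tilde f(G)-G\|^2-\E\|(I-A)G\|^2\\
&\ge k-2\sqrt{k\,\Delta(\tilde f,0)}-\big(k-\tr(2A-A^2)\big),
\end{align*}
which is the claim.\qed

\subsection{Proof of Proposition~\ref{prop:low2}}

Fix $s>1$ and $\delta>0$, and set $K=(s-1-\ln s)/2$. Let $k\to\infty$, $M=\lceil e^{k(K+2\delta)}\rceil$ and $n=kM$. Take $A_0=0$, and let $A_1,\dots,A_M$ project on disjoint blocks of $k$ coordinates. The prior is $\pi_0=1/2$ and $\pi_j=1/(2M)$ for $j\ge1$. Let $\mathbb P_j=\mathcal N(0,I+(s-1)A_j)$.

With $f_0=0$ and white noise, the assumption gives $\E_0\|\tilde f\|^2\le2\beta\ln2$. For $j\ge1$, $\mathbb P_j$ is the law of $Y$ when $f_0\sim\mathcal N(0,sA_j)$ and $W\sim\mathcal N(0,I-A_j)$ are independent. In that case $A_jY=f_0$, so
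\begin{equation}\label{eq:alt}
\E_j\|\tilde f-A_jY\|^2\le\kappa k+2\beta\ln(2M).
\end{equation}

Under $\mathbb P_0$, the ratios $\ell_j=d\mathbb P_j/d\mathbb P_0$, $j\ge1$, are i.i.d. Let $\ell_j'=\ell_j\mathbf 1\{\ln\ell_j\le k(K+\delta)\}$. The law of large numbers under $\mathbb P_j$ gives $\E_0\ell_j'\to1$, and the variance of $\ell_j'$ is at most $e^{k(K+\delta)}$. Therefore
\[
\E_0\Big|\frac1M\sum_{j=1}^M\ell_j-1\Big|\le2(1-\E_0\ell_1')+e^{-k\delta/2}\to0.
\]
The event $\{\|\tilde f\|^2\le\sqrt k\}$ has probability tending to one under $\mathbb P_0$, hence also under $M^{-1}\sum_{j\ge1}\mathbb P_j$. Moreover, $\|A_jY\|^2/k\to s$ in $\mathbb P_j$-probability, uniformly in $j\ge1$.

Averaging~\eqref{eq:alt} over $j$ and dividing by $k$ thus gives $s\le\kappa+2\beta(K+2\delta)$. So $\kappa\ge s-\beta(s-1-\ln s)$ for all $s>1$. The right side is unbounded if $\beta\le1$. Otherwise, take $s=\beta/(\beta-1)$.\qed

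\subsection{Proof of Proposition~\ref{prop:low3}}

Let $T=\|Y\|^2/n$. Then $f_{EWA}=a\theta_n(T)Y$, where $\ln\big(\theta_n/(1-\theta_n)\big)$ is a deterministic increasing affine function. With $f_0=0$ and white noise,
\[
\Delta(f_{EWA},0)\ge na^2\theta_n(1)^2\,\mathbb P(T\ge1).
\]
Since $\mathbb P(T\ge1)\to1/2$, this forces $\theta_n(1)\to0$.

Let $1<s<s'<2/(2-a)$, and suppose that $\theta_n(s)$ stays away from zero along a subsequence. The slope of the affine function then tends to infinity, so $\theta_n\to1$ uniformly on $[(s+s')/2,\infty)$. Take white noise and $\|f_0\|^2=n(s'-1)$. In probability, $T\to s'$ and
\[
\frac{\|f_{EWA}-f_0\|^2-\|f_0\|^2}n\to a^2-(2a-a^2)(s'-1)=a\big(2-(2-a)s'\big)>0.
\]
By Fatou's lemma, this contradicts $\Delta(f_{EWA},0)=o(n)$. Hence $\theta_n(s)\to0$.

Finally, take $W=0$ and $\|f_0\|^2=ns$. Then
\[
\frac{\Delta(f_{EWA},aI)}n\ge s\big[(1-a\theta_n(s))^2-(1-a)^2\big]\to s(2a-a^2).
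\]
The limit tends to $2a$ as $s$ increases to $2/(2-a)$.\qed

\begin{thebibliography}{99}

\bibitem{BCV} Y.~Baraud, F.~Comte and G.~Viennet. Model selection for (auto-)regression with dependent data. \emph{ESAIM Probab. Stat.}, 5:33--49, 2001.

\bibitem{Bellec} P.~C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}, 46:30--59, 2018.

\bibitem{Birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.

\bibitem{BHT} A.~Buja, T.~Hastie and R.~Tibshirani. Linear smoothers and additive models. \emph{Ann. Statist.}, 17:453--510, 1989.

\bibitem{CDM} E.~Caron, J.~Dedecker and B.~Michel. Gaussian linear model selection in a dependent context. arXiv:2005.01058.

\bibitem{Catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes Monograph Series 56, 2007.

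\bibitem{Cohen} A.~Cohen. All admissible linear estimates of the mean vector. \emph{Ann. Math. Statist.}, 37:458--463, 1966.

\bibitem{DRXZ} D.~Dai, P.~Rigollet, L.~Xia and T.~Zhang. Aggregation of affine estimators. \emph{Electron. J. Stat.}, 8:302--327, 2014. arXiv:1311.2799.

\bibitem{DRZ} D.~Dai, P.~Rigollet and T.~Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 40:1878--1905, 2012.

\bibitem{DS} A.~S. Dalalyan and J.~Salmon. Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.}, 40:2327--2355, 2012.

\bibitem{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17(52), 2012.

\bibitem{LB} G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52:3396--3410, 2006.

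\bibitem{MLP} L.~Montuelle and E.~Le Pennec. PAC-Bayesian aggregation of affine estimators. arXiv:1410.0661.

\bibitem{Peng} J.~Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\end{thebibliography}

\end{document}
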